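\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\def\R{\mathbb{R}}
\def\erm{\mathrm{e}}
\def\drm{\mathrm{d}}

\title{A Contraction Argument for a Capacity Expansion Game\\ with Homogeneous Producers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the forward-backward system by which Hubert, Lolas, and Sircar describe the investment of identical renewable electricity producers. We give a short proof of their existence and uniqueness theorem, for any finite horizon and any non-increasing Lipschitz price function. With the installation rate as the unknown, a damped form of the equilibrium condition is a contraction, so one application of Banach's fixed point theorem gives both existence and uniqueness. The proof needs no existence theorem for nonlinear differential equations, no comparison principle and no compactness argument.
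\end{abstract}

\section{Introduction}

Investment in renewable generation limits itself: each new plant lowers the price of electricity, and with it the value of the next plant. In a dynamic model, this feedback runs in both directions of time. Capacity is the result of past investment, while investment responds to future prices. Equilibrium is therefore described by a forward-backward system, and the first question is whether this system has exactly one solution over the long horizons relevant to energy planning.

Several mean field models of this mechanism are available. Alasseur, Basei, Bertucci, and Cecchin (2023) \cite{abbc} treat an infinite horizon by means of a monotone master equation. Hubert, Lolas, and Sircar (2025) \cite{hls} consider a finite horizon, with irreversible investment and crowding in installation costs. Campi and Wu (2026) \cite{cw} allow for common noise and decommissioning, and obtain well-posedness from a general theorem on forward-backward stochastic equations.

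Our subject is the main theorem of \cite{hls}, its Proposition 3.1, which gives existence and uniqueness for homogeneous producers when the price is decreasing and Lipschitz. The only proof we know of that is written for this system is the original one. It uses shooting, a classical approach to two-point problems (see, for instance, Keller (1966) \cite{keller}), in five steps. The coupled initial value problem is solved by the Picard--Lindel\"of theorem, a comparison principle is established, the shooting map is shown to be continuous by a Gronwall estimate, initial values that undershoot and overshoot are constructed, and the intermediate value theorem is applied.

We replace these steps by a single contraction. Once the installation rate is given, the capacity and its marginal value are explicit integrals. The marginal value is a Lipschitz function of the rate, and one integration by parts shows that it is also a monotone one. Expanding a square then proves that a damped update of the rate contracts. We work in a space of square-integrable functions rather than on the real line, but the only existence theorem we invoke is Banach's, which already underlies the first of the five steps above.

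The ingredients are classical. Damping a Lipschitz, strongly monotone equation into a contraction is due to Zarantonello (1960) \cite{zar}, and the version with a convex constraint goes back to Lions and Stampacchia (1967) \cite{ls}. Differentiating the product of the state and costate differences is the basic computation of Hu and Peng (1995) \cite{hp}, and parallels the uniqueness argument of Lasry and Lions (2007) \cite{ll}. Closest in viewpoint is Meynard (2026) \cite{meynard}, who characterizes equilibria of mean field games of controls through a monotone operator on a Hilbert space of controls, and computes them by extragradient methods. Our contribution is to observe that these ideas settle the theorem of \cite{hls} in a few lines, constraint included. No result of these papers is used in the proof.

Other standard methods could be adapted to the problem, but each requires an additional layer. Schauder's theorem needs a compact invariant set, and leaves uniqueness to be proved by the same integration by parts. The continuation method of \cite{hp} runs a contraction at each stage of a deformation of the system. Maximizing total surplus, in the manner of Lucas and Prescott (1971) \cite{lp}, requires showing that a maximizer exists and identifying its optimality conditions with the system.

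Section~\ref{sec:model} recalls the model. Section~\ref{sec:hom} contains the theorem and its proof, followed by a convergence rate for the resulting iteration. Section~\ref{sec:conclusion} comments on the scope of the argument.

\section{Model formulation}\label{sec:model}

We keep the notation of \cite{hls}. The parameters are a horizon $T>0$, a discount rate $r>0$, a depreciation rate $\delta>0$, a number $h\geq0$ of production hours per year, a production cost $c>0$, an installation cost $\alpha>0$, a crowding coefficient $\beta>0$ and an initial total capacity $X_0\geq0$.

Let $X_t$ be the total capacity at time $t$, and $P(X_t)$ the price of electricity. The marginal value $u_t$ is the discounted profit that one unit of capacity earns between $t$ and $T$. When the industry installs at rate $K_t\geq0$, a new unit costs $\alpha+\beta K_t$. In the mean field approximation with identical producers, installation takes place only if $u_t>\alpha$, and then at the rate which equates this cost with $u_t$. Thus $K_t=(u_t-\alpha)^+/\beta$, and the equilibrium equations are
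\begin{subequations}\label{eq:FB}
\begin{align}
\dot X_t&=-\delta X_t+\frac1\beta(u_t-\alpha)^+, & X_0&\text{ given},\label{eq:FBX}\\
\dot u_t&=(r+\delta)u_t-h\big(P(X_t)-c\big), & u_T&=0.\label{eq:FBu}
\end{align}
\end{subequations}
A solution is a pair $(X,u)$ of $C^1$ functions satisfying \eqref{eq:FB} on $[0,T]$. Because the installation rate is non-negative, capacity stays in the interval
\[
I:=[X_0\erm^{-\delta T},\infty)\subset\R_+,
\]
so $P$ only needs to be defined there.

\section{Homogeneous producers}\label{sec:hom}

\subsection{Theoretical results}

The following statement contains \cite[Proposition 3.1]{hls}, where $P$ is strictly decreasing and Lipschitz on all of $\R_+$.

\begin{proposition}\label{prop:main}
If $P$ is non-increasing and $L$-Lipschitz on $I$ for some $L\geq0$, then the system \eqref{eq:FB} has exactly one solution.
\end{proposition}

We begin by writing \eqref{eq:FB} as one equation for the installation rate. Equip $L^2(0,T)$ with the discounted inner product
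\[
\langle f,g\rangle:=\int_0^T\erm^{-rt}f_t\,g_t\,\drm t
\]
and its norm $\|\cdot\|$. The set $L^2_+$ of non-negative elements is closed, hence complete. For $K\in L^2_+$, define
\begin{equation}\label{eq:explicit}
X^K_t:=X_0\erm^{-\delta t}+\int_0^t\erm^{-\delta(t-s)}K_s\,\drm s,\qquad
u^K_t:=h\int_t^T\erm^{-(r+\delta)(s-t)}\big(P(X^K_s)-c\big)\,\drm s.
\end{equation}
These are the variation of constants formulas: $X^K$, which takes values in $I$, is the absolutely continuous solution of $\dot X=-\delta X+K$ starting from $X_0$, and $u^K$ is the solution of \eqref{eq:FBu} with $X=X^K$. The solutions of \eqref{eq:FB} are therefore exactly the pairs $(X^K,u^K)$ for which $K\in L^2_+$ satisfies
\begin{equation}\label{eq:K}
\beta K=(u^K-\alpha)^+.
\end{equation}
No regularity is lost here, since \eqref{eq:K} gives $K$ a continuous version and so makes $X^K$ of class $C^1$.

\begin{lemma}\label{lem:mono}
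Let $P$ be as in Proposition~\ref{prop:main}, and set $M:=hLT^2\erm^{rT/2}$. For $K,\tilde K\in L^2_+$, the differences $\Delta K:=K-\tilde K$ and $\Delta u:=u^K-u^{\tilde K}$ satisfy
\[
\|\Delta u\|\leq M\|\Delta K\|\qquad\text{and}\qquad\langle\Delta K,\Delta u\rangle\leq0.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Write $\Delta X:=X^K-X^{\tilde K}$ and $\Delta P:=P(X^K)-P(X^{\tilde K})$. The exponentials in \eqref{eq:explicit} are at most $1$, so
\[
\sup|\Delta u|\leq hLT\sup|\Delta X|\leq hLT\int_0^T|\Delta K_s|\,\drm s\leq hLT^{3/2}\erm^{rT/2}\|\Delta K\|,
\]
the last step by Cauchy--Schwarz. Since $\|\Delta u\|\leq T^{1/2}\sup|\Delta u|$, this is the first inequality.

For the second, we have $\Delta\dot X=-\delta\Delta X+\Delta K$ and $\Delta\dot u=(r+\delta)\Delta u-h\Delta P$ almost everywhere, whence
\[
\frac{\drm}{\drm t}\big(\erm^{-rt}\Delta X_t\,\Delta u_t\big)=\erm^{-rt}\big(\Delta K_t\,\Delta u_t-h\,\Delta X_t\,\Delta P_t\big).
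\]
The left-hand side has integral zero on $[0,T]$, because $\Delta X_0=\Delta u_T=0$. As $P$ is non-increasing, we obtain
\begin{equation}\label{eq:duality}
\langle\Delta K,\Delta u\rangle=h\langle\Delta X,\Delta P\rangle\leq0,
\end{equation}
as claimed.
\end{proof}

It remains to damp \eqref{eq:K}, which we do by adding a multiple of $K$ on the left and inside the positive part on the right.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
For $\lambda\geq0$, define $\Phi_\lambda:L^2_+\longrightarrow L^2_+$ by
\[
\Phi_\lambda(K):=\frac{(\lambda K+u^K-\alpha)^+}{\lambda+\beta}.
\]
The equation $K=\Phi_\lambda(K)$ is equivalent to \eqref{eq:K}. Indeed, where $K_t=0$ both say that $u^K_t\leq\alpha$, and where $K_t>0$ both say that $u^K_t=\alpha+\beta K_t$.

Since the positive part is $1$-Lipschitz,
\begin{equation}\label{eq:square}
\begin{split}
(\lambda+\beta)^2\|\Phi_\lambda(K)-\Phi_\lambda(\tilde K)\|^2
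&\leq\|\lambda\Delta K+\Delta u\|^2\\
&=\lambda^2\|\Delta K\|^2+2\lambda\langle\Delta K,\Delta u\rangle+\|\Delta u\|^2.
\end{split}
\end{equation}
By Lemma~\ref{lem:mono}, this is at most $(\lambda^2+M^2)\|\Delta K\|^2$. Choose $\lambda=M^2/\beta$, so that
\[
\lambda^2+M^2=\lambda(\lambda+\beta)<(\lambda+\beta)^2.
\]
Then $\Phi_\lambda$ is a contraction of the non-empty complete metric space $L^2_+$. By Banach's theorem it has exactly one fixed point, so \eqref{eq:K}, and hence \eqref{eq:FB}, has exactly one solution.
\end{proof}

\subsection{Iterative solution}

The proof of the theorem is now complete. It also provides an approximation scheme, and one more integration by parts improves its rate to one that involves the horizon only through $L$.

\begin{corollary}\label{cor:rate}
Let $P$ be as in Proposition~\ref{prop:main}, let $K^\star$ be the solution of \eqref{eq:K}, and take $\lambda=2hL/(r+2\delta)^2$. For any $K^0\in L^2_+$, the iterates $K^{n+1}:=\Phi_\lambda(K^n)$ satisfy
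\[
\|K^n-K^\star\|\leq\Big(\frac{\lambda}{\lambda+\beta}\Big)^n\|K^0-K^\star\|,\qquad n\geq1.
\]
\end{corollary}

\begin{proof}
With the notation of Lemma~\ref{lem:mono}, integrating the derivative of $\erm^{-rt}(\Delta u_t)^2$ over $[0,T]$ gives
\[
(r+2\delta)\|\Delta u\|^2-2h\langle\Delta u,\Delta P\rangle=-(\Delta u_0)^2\leq0,
\]
so that $(r+2\delta)\|\Delta u\|\leq2h\|\Delta P\|$. The assumptions on $P$ give $(\Delta P)^2\leq-L\,\Delta X\,\Delta P$. Using \eqref{eq:duality}, we find
\[
\|\Delta u\|^2\leq-\frac{4h^2L}{(r+2\delta)^2}\langle\Delta X,\Delta P\rangle=-2\lambda\langle\Delta K,\Delta u\rangle.
\]
The last two terms of \eqref{eq:square} thus have a non-positive sum, and $\Phi_\lambda$ is Lipschitz with constant $\lambda/(\lambda+\beta)$. The claim follows because $\Phi_\lambda(K^\star)=K^\star$.
\end{proof}

\paragraph{Linear price function.} For $P(x)=d_1-d_2x$ with $d_2>0$, one can take $L=d_2$, and the contraction factor is the same for all horizons. It may nevertheless be close to $1$: it is about $0.9998$ for the parameters of \cite[Section 3.3]{hls}. We therefore do not claim that the iteration is faster than shooting in practice.

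\paragraph{Inverse price function.} For $P(x)=p/x$ with $p>0$ and $X_0>0$, Proposition~\ref{prop:main} and Corollary~\ref{cor:rate} apply with $L=p\,\erm^{2\delta T}/X_0^2$.

\section{Conclusion}\label{sec:conclusion}

Each assumption on the price enters the proof of Proposition~\ref{prop:main} once. Lipschitz continuity bounds the response of the marginal value to a change in investment, and monotonicity makes that response oppose the change, in the sense of \eqref{eq:duality}. The crowding cost $\beta>0$ then makes the damped update a strict contraction.

Since prices are only ever compared at the same date, the proof applies unchanged to a continuous time-dependent price $P(t,x)$ which, for every $t$, is non-increasing and $L$-Lipschitz in $x\in I$. For homogeneous producers, this covers one of the extensions suggested in \cite[Section 6]{hls}. We have not addressed the Hamilton--Jacobi--Bellman and Fokker--Planck system that \cite{hls} derives for heterogeneous producers, which lies outside the theorem considered here.

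\end{document}
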